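# How Many Receivers Does Square-Root LASSO Need? The Exponent 2/3 in Planar Far-Field Imaging with Random Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many receivers of a broadband passive array are needed to image $M$ point sources by $l_1$-minimization. The setting is the planar far field, with a fixed aperture and band, frequencies sampled at a rate proportional to the size of the window, and independent uniform receiver directions. Coherence and restricted isometry arguments ask for about $M$ receivers. We prove that $M^{2/3}$ receivers, up to logarithms, are enough. With high probability, Square-Root LASSO then recovers any fixed scene whose sources are a sufficiently large constant distance apart. The amplitudes and the mesh are arbitrary, and recovery is exact without noise and stable with noise. We also prove that the exponent is sharp. On fine grids in a window of polynomial size there is a separated scene on which $M^{2/3-\eta}$ random or equally spaced receivers fail, for every penalty parameter that is at least a fixed negative power of $M$.

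**Key words.** Passive Array Imaging, Square-Root LASSO, Vicinity, Ridge Functions

**AMS subject classifications.** 68U10, 94A08, 44A12

## 1. Introduction

Imaging with a passive array leads to a linear system

$$\mathcal A\bar\rho+e=b,\tag{1.1}$$

in which $\bar\rho\in\mathbb C^K$ has one nonzero entry for each of $M$ point sources and $e$ is noise. The matrix $\mathcal A$ has $N=N_rS$ rows, one for each of $N_r$ receivers and $S$ frequencies. Every receiver records the whole band, so we ask how many *receivers* are needed.

Two kinds of coherence complicate this question. Neighboring points of a fine grid have almost parallel columns. The set of columns strongly correlated with that of a source is called its *vicinity* [16] or coherence band [8]. In addition, a receiver cannot distinguish two points with the same arrival time. It contributes $1/N_r$ to the inner product of their columns, however far apart the points are. Worst-case coherence arguments therefore stop when $M$ is of order $N_r$.

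Le and Novikov [14] start from Square-Root LASSO (SQRT-LASSO), whose penalty does not depend on the noise level, and derive a greedy algorithm with the same property. Their guarantee for that algorithm rests on coherence. In their experiments both methods work although the vicinities overlap, and they ask for weaker hypotheses. We determine how far SQRT-LASSO can go. Here is an informal version of Theorems 5.1 and 5.2.

**Theorem 1.1.** *(The Exponent 2/3) Consider planar far-field imaging of $M$ sources, separated by a large constant, with a fully sampled band and uniformly random receiver directions.*

1. *With $M^{2/3}$ receivers, up to logarithms, SQRT-LASSO recovers any fixed scene with high probability, on every grid that contains the sources.*
2. *With $M^{2/3-\eta}$ receivers, a fine grid and a large window, there is a fixed scene of unit sources on which it loses half of the total amplitude with high probability. This holds for every penalty above a fixed negative power of $M$.*

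The exponent does not come from counting unknowns. Each receiver sees about $\sqrt M$ range cells of a dense cluster of $M$ sources, so counting suggests $N_r\approx\sqrt M$. The actual obstruction is focusing: the sidelobes of many sources can concentrate in a small empty region. We show that such regions can be corrected when $N_r\gg M^{2/3}$, and we construct a scene for which they defeat $l_1$-minimization otherwise.

Section 2 describes the model and section 3 reviews earlier work. Section 4 presents the construction behind the upper bound. The results are stated in section 5 and proved in section 6.

## 2. Passive Array Imaging

We take the wave speed to be one. The image window lies in the disc $B_R\subset\mathbb R^2$ of radius $R$ about the origin. It is discretized by arbitrary distinct points $y_1,\dots,y_K$. The sources have positions $z_1,\dots,z_M$ on this grid and nonzero complex amplitudes $\alpha_1,\dots,\alpha_M$. Thus $\bar\rho_k=\alpha_j$ if $y_k=z_j$, and $\bar\rho_k=0$ otherwise. The scene is *$D$-separated* if $|z_i-z_j|\ge D$ for $i\ne j$.

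Fix nondegenerate closed intervals $\Theta\subset(0,\pi)$, the aperture, and $I=[\omega_-,\omega_+]\subset(0,\infty)$, the band. Put $u_\theta=(\cos\theta,\sin\theta)$. Receiver $r$ is located at $Lu_{\theta_r}$, with $\theta_r\in\Theta$. After division by a known factor, the Green's function from $y$ to this receiver equals $e^{-i\omega u_{\theta_r}\cdot y}(1+O(R^2/L))$. We work in the far-field limit, so the columns of $\mathcal A$ are the unit vectors $a(y_k)$, where

$$a(y)=N^{-1/2}\big(e^{-i\omega_lu_{\theta_r}\cdot y}\big)_{r\le N_r,\ l\le S}.\tag{2.1}$$

The noise in our upper bound is arbitrary, so it may include the error of this approximation. For that bound the frequencies are equally spaced:

$$\{\omega_1,\dots,\omega_S\}=I\cap(2\pi/P)\mathbb Z,\qquad P\ge8R.\tag{2.2}$$

We write $\hat g(\xi)=\int e^{-i\xi\cdot y}g(y)\,dy$ and call the support of $\hat g$ the *spectrum* of $g$. The data are samples of the Fourier transform of the scene on $N_r$ radial segments. Hence (2.1) also describes band-limited parallel-beam tomography with $N_r$ views.

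Unless stated otherwise, constants $c,C>0$ depend only on $\Theta$ and $I$.

## 3. Sparsity Promoting Algorithms

Basis Pursuit minimizes $\|\rho\|_1$ subject to $\mathcal A\rho=b$. SQRT-LASSO [2] is the problem

$$\text{Find }\ \rho\in\operatorname{argmin}\big(\|b-\mathcal A\rho\|_2+\lambda\|\rho\|_1\big).\tag{3.1}$$

For fine imaging grids, Fannjiang and Liao [8], Borcea and Kocyigit [3], Moscoso et al. [16] and Le and Novikov [14] prove recovery by greedy or $l_1$ methods. Their hypotheses bound the absolute correlations between sources. For example, [14] requires $M\le1/(4\mu)$, where $\mu$ is the coherence on the support.

Random single-frequency arrays are treated in [9, 12], on grids matched to the resolution. Passive imaging in that setting uses at least $M$ receivers.

Two works on tomography are closest to ours. Alberti et al. [1] recover images that are $s$-sparse in a wavelet basis from about $s$ random views, up to logarithms. Their guarantee uses a restricted isometry property and needs no separation. Dossal, Duval and Poon [7] recover point sources in the plane from three radial lines, provided that the *projections* of the sources are resolved on each line. For random positions this takes a bandwidth of order $M^2$ relative to the window. We assume separation only in the plane, so many sources may share each resolution cell of a projection. Bounds for block sampling in terms of support-dependent coherences are given in [4].

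We know of no earlier guarantee for $l_1$-minimization that covers every separated scene with a sublinear power of $M$ receivers. We also know of no earlier lower bound that exceeds the count of unknowns by a power of $M$.

Several of our tools are borrowed.

- Certificates with quadratic decay, and the error bounds they imply, come from super-resolution [5].
- Improving a certificate with fresh samples is Gross's golfing scheme [10].
- Correcting a certificate on the set where it is too large goes back to Candès and Tao [6].
- We control that set by separating high and low frequencies, as in the incidence estimates of Guth, Solomon and Wang [11].

The rate $n^{-3/4}$ that appears below also occurs in Makovoz's approximation theorem for planar neural networks [15]. There the function class is different, and the directions are chosen to suit the function.

## 4. Corrected Backprojection

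### 4.1. From Kirchhoff migration to certificates

The Kirchhoff migration image of a vector $v\in\mathbb C^N$ is

$$q_v(y)=\langle a(y),v\rangle=\overline{a(y)}^{\,T}v.$$

To prove recovery we need a *certificate*: an image $q_v$ that equals $\alpha_j/|\alpha_j|$ at each $z_j$ and has modulus less than one elsewhere. This is easy to build with a continuum of receivers. We must approximate the result uniformly using few directions.

Fix nondegenerate closed intervals $\Theta_0\subset\operatorname{int}\Theta$, $I_1\subset\operatorname{int}I$ and $I_0\subset\operatorname{int}I_1$. A *target* is a Schwartz function $Q$ with spectrum in $\Sigma_0=\{\omega u_\theta:\theta\in\Theta_0,\ \omega\in I_0\}$. In polar coordinates,

$$Q(y)=\int_\Theta f_\theta(u_\theta\cdot y)\,d\theta,\qquad f_\theta(t)=\frac1{4\pi^2}\int_{I_0}\hat Q(\omega u_\theta)e^{i\omega t}\omega\,d\omega .$$

We call $f$ the *profile* of $Q$ and set

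$$[Q]=\max\big(\|f\|_{L^\infty(\Theta\times\mathbb R)},\ \|f\|_{L^2(\Theta\times\mathbb R)}\big).$$

Plancherel's theorem gives $\|f\|_{L^2}\le C\|Q\|_{L^2}$.

Choose smooth cutoffs $m_1(\theta)$ and $m_2(\omega)$, supported in $\Theta$ and $I_1$, and equal to one on $\Theta_0$ and $I_0$. Let $H$ be the Fourier multiplier with symbol $m_1(\theta)m_2(\omega)$ at $\omega u_\theta$. Its kernel is integrable, and $H=\int_\Theta H_\theta\,d\theta$, where

$$H_\theta g(y)=m_1(\theta)\int k\big(u_\theta\cdot(y-z)\big)g(z)\,dz,\qquad k(t)=\frac1{4\pi^2}\int m_2(\omega)\,\omega e^{i\omega t}d\omega.\tag{4.1}$$

A *stratified array* of size $n$ consists of independent directions $\theta_1,\dots,\theta_n$, one uniform in each of $n$ equal subintervals of $\Theta$. Its quadrature error on a function $X(\theta)$ is

$$\mathcal DX=\frac{|\Theta|}n\sum_{j=1}^nX(\theta_j)-\int_\Theta X(\theta)\,d\theta .$$

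### 4.2. Description of the construction

Fix a real even Schwartz function $\kappa$ on $\mathbb R$ whose Fourier transform has compact support and equals one on $[-\omega_+,\omega_+]$. Put $\kappa_W(t)=W^{-1}\kappa(t/W)$ and $\Psi(s)=\min(1,(s-1)_+)$. The index $W$ runs over the powers of two with $1\le W\le\sqrt n$.

---

**Algorithm 4.1** Corrected Backprojection

**INPUT:** a target $Q$ with $[Q]=1$, and independent stratified arrays $(\theta_j)$, $(\theta_j')$ of size $n$.

**OUTPUT:** the function $q_1-q_2$.

$$\begin{aligned}
q_1(y)&\leftarrow\tfrac{|\Theta|}n\textstyle\sum_jf_{\theta_j}(u_{\theta_j}\cdot y),\qquad Z\leftarrow q_1-Q&&\text{(Backprojection)}\\
V_W(y)&\leftarrow\textstyle\int_\Theta\big((\kappa_W-\kappa_{2W})*|f_\theta|^2\big)(u_\theta\cdot y)\,d\theta&&\text{(Variance)}\\
\psi_W&\leftarrow\Psi(\sqrt n\,|V_W|),\quad \chi_W\leftarrow\psi_W\textstyle\prod_{W'>W}(1-\psi_{W'}),\quad\chi\leftarrow\sum_W\chi_W&&\text{(Thresholding)}\\
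q_2&\leftarrow\tfrac{|\Theta|}n\textstyle\sum_jH_{\theta_j'}(\chi Z)&&\text{(Correction)}
\end{aligned}$$

---

This construction is used only in the analysis. Its steps have the following roles.

- **Backprojection** is a quadrature for $Q$. Its error $Z(y)$ has variance at most $CV(y)/n$, where
$$V(y)=\int_\Theta|f_\theta(u_\theta\cdot y)|^2d\theta .$$
- **Variance** splits $V$ into parts that vary at length scale $W$.
- **Thresholding** marks the foci, where one of these parts exceeds $n^{-1/2}$. Note that $\chi=1-\prod_W(1-\psi_W)$ is deterministic and takes values in $[0,1]$.
- **Correction** uses the second array to cancel the error at the foci.

The function $Z$ is the inverse Fourier transform of a finite measure on $\Sigma_0$, so $HZ=Z$. Writing $\mathcal D'$ for the quadrature error of the second array, we obtain

$$q_1-q_2-Q=H\big((1-\chi)Z\big)-\sum_W\mathcal D'\big[H_\theta(\chi_WZ)\big].\tag{4.2}$$

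## 5. Main Results

Let $d(y)=\min(1,\min_j|y-z_j|)$.

**Theorem 5.1.** *(Recovery) There are constants $D\ge3$, $C_0$ and $C_1$ with the following property. Let $R\ge3$, $0<\varepsilon<1/2$ and $\ell=\log(R/\varepsilon)$. Fix a $D$-separated scene of $M\ge1$ sources in $B_R$. Use the frequencies (2.2) and independent uniform directions $\theta_1,\dots,\theta_{N_r}\in\Theta$, where*

$$C_0M^{2/3}\ell^5\le N_r\le R.\tag{5.1}$$

*Then the following holds with probability at least $1-\varepsilon$. For every grid in $B_R$ containing the sources, every noise vector $e$ and every $0<\lambda\le(C_1\ell\sqrt M)^{-1}$, each solution $\rho$ of (3.1) satisfies*

$$\sum_kd(y_k)^2|\rho_k|+\max_j\Big|\alpha_j-\sum_{k:\,|y_k-z_j|<1}\rho_k\Big|\le\frac{C_1\|e\|_2}{\lambda}.\tag{5.2}$$

*If $e=0$, then $\bar\rho$ is the unique solution of (3.1) and of Basis Pursuit.*

We take $C_0\ge C_1^{4/3}$. Then $\lambda=N_r^{-3/4}$ is always admissible, and this choice uses neither $M$ nor the noise level. The inequality $N_r\le R$ can be arranged by enlarging $R$, at the cost of more frequencies.

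Suppose the grid points are at least $h\le1$ apart. Then (5.2) gives $\|\rho-\bar\rho\|_\infty\le C_1\|e\|_2/(\lambda h^2)$. Hence the $M$ largest entries of $\rho$ are exactly the sources whenever $\|e\|_2<\lambda h^2\min_j|\alpha_j|/(2C_1)$. We do not claim that this noise tolerance is optimal.

**Theorem 5.2.** *(Failure) There is $h_0>0$, depending only on $I$, with the following property. Fix $D\ge1$, $A\ge1$ and $0<\eta<1/3$, and let $M$ be sufficiently large. Use the grid $h\mathbb Z^2\cap B_R$ with $h\le h_0$ and $R\ge M^3$. Then there is a nonempty $D$-separated scene of at most $M$ sources on the grid, all of amplitude one, for which the following holds.*

*Let $N_r\le M^{2/3-\eta}$ directions be independent and uniform in $\Theta$. With probability at least $1-M^{-\eta/5}$, for every choice of frequencies in $I$, for $e=0$ and for every $\lambda\ge M^{-A}$, each solution of (3.1) satisfies*

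$$\|\rho\|_1\le\tfrac12\|\bar\rho\|_1.\tag{5.3}$$

*For $N_r\le M^{2/3-\eta}$ directions spread at equal spacing over $\Theta$, the same conclusion always holds.*

The proof also covers minimization of $\|\rho\|_1$ under a data constraint with any tolerance of at least $M^{-A}$.

Theorem 5.1 rests on the following approximation result. Backprojection alone gives the rate $n^{-1/2}$, and the correction improves it to $n^{-3/4}$.

**Proposition 5.3.** *Assume (2.2), $R\ge C$ and $2\le n\le R$. Suppose that $2n$ of the $N_r$ receivers form two independent stratified arrays. For every target $Q$ there is a vector $v\in\mathbb C^N$, supported on the rows of these receivers and depending only on their directions, such that with probability at least $1/2$,*

$$\|q_v-Q\|_{C^2(B_R)}\le C(\log R)^3n^{-3/4}[Q],\qquad\|v\|_2\le C\sqrt{\frac{N_r\log R}{n}}\,[Q].$$

We will construct ideal certificates with $[Q]\le C\sqrt M$. The requirement $\sqrt M\,n^{-3/4}\ll1$ then gives the exponent $2/3$.

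## 6. Proofs of the Main Results

### 6.1. Proof of Proposition 5.3

*Proof.* Normalize $[Q]=1$ and run Algorithm 4.1. Put $p=\log R\ge2$. In this proof $\|\cdot\|_{(p)}$ denotes the $L^p$ norm of a random variable. The index $W$ takes at most $Cp$ values.

**Step 1: quadrature.** For a function $X$ on $\Theta$, let $\bar X$ be its average on each of the $n$ subintervals. Define the seminorm $\sigma$ by $\sigma(X)^2=n^{-1}\int_\Theta|X-\bar X|^2$.

Rosenthal's inequality [13] states that independent centered variables satisfy

$$\Big\|\sum_j\xi_j\Big\|_{(p)}\le Cp\Big[\Big(\sum_j\mathbb E|\xi_j|^2\Big)^{1/2}+\Big(\sum_j\mathbb E|\xi_j|^p\Big)^{1/p}\Big].$$

Let $X$ be a possibly random function that is independent of the array. We apply the inequality conditionally on $X$ and use $n^{1/p}\le C$. This gives

$$\|\mathcal DX\|_{(p)}\le Cp\Big(\|\sigma(X)\|_{(p)}+\frac1n\sup_\theta\|X(\theta)\|_{(p)}\Big).\tag{6.1}$$

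Minkowski's inequality, together with Poincaré's inequality on each subinterval, gives

$$\|\sigma(X)\|_{(p)}^2\le\frac1n\int_\Theta\|X(\theta)\|_{(p)}^2d\theta,\qquad\|\sigma(X)\|_{(p)}^2\le\frac C{n^3}\int_\Theta\|X'(\theta)\|_{(p)}^2d\theta.\tag{6.2}$$

**Step 2: geometry of the foci.** Write $\operatorname{Var}_\gamma$ for total variation along a line $\gamma$. We claim that, for every line $\gamma$,

$$\int_{\mathbb R^2}\chi_W\le CWn,\qquad\int_\gamma\chi_W\le Cn,\qquad\operatorname{Var}_\gamma\chi_W\le\frac{C\sqrt n}W.\tag{6.3}$$

The function $|f|^2$ has norm at most one in both $L^1$ and $L^2$. Let $g_{W,\theta}=(\kappa_W-\kappa_{2W})*|f_\theta|^2$. Its spectrum lies in $\{c/W\le|\omega|\le C/W\}$. By Plancherel's theorem in polar coordinates,

$$\|V_W\|_{L^2}^2=C\int_\Theta\int_{\mathbb R}|\hat g_{W,\theta}(\omega)|^2\frac{d\omega}{|\omega|}\,d\theta\le CW.\tag{6.4}$$

The spectrum of $V_W$ lies in a disc of radius $C/W$. Bernstein's inequality in the direction normal to $\gamma$ therefore gives

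$$\int_\gamma|V_W|^2\le CW^{-1}\|V_W\|_{L^2}^2\le C .$$

Moreover,

$$\operatorname{Var}_\gamma V_W\le\int_\Theta\|g_{W,\theta}'\|_{L^1}\,d\theta\le C/W .$$

Since $\chi_W\le\psi_W\le n|V_W|^2$, the first two bounds in (6.3) follow. The third follows from $\operatorname{Var}_\gamma\chi_W\le\sum_{W'\ge W}\operatorname{Var}_\gamma\psi_{W'}$, because $\Psi$ is 1-Lipschitz. Each $V_W$ tends to zero at infinity, so $\chi_W$ has compact support.

Next, $\kappa*|f_\theta|^2=|f_\theta|^2$. The sum over $W$ telescopes, and the remaining kernel $\kappa_{2W_{\max}}$ is bounded by $Cn^{-1/2}$. Hence

$$V\le\sum_W|V_W|+Cn^{-1/2}.$$

Where $\chi<1$, every $|V_W|$ is less than $2n^{-1/2}$. Where $\chi>0$, some $|V_W|$ exceeds $n^{-1/2}$, and so $V\le Cp\sqrt n\sum_W|V_W|^2$. Using (6.4) and $\sum_WW\le2\sqrt n$, we conclude that

$$V\le Cp\,n^{-1/2}\ \text{ on }\{\chi<1\},\qquad\int_{\{\chi>0\}}V\le Cpn.\tag{6.5}$$

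**Step 3: the error away from the foci.** By (6.1), $\|Z(z)\|_{(p)}\le Cp(\sqrt{V(z)/n}+1/n)$. The kernel of $H$ is integrable, so (6.5) gives

$$\big\|H\big((1-\chi)Z\big)(y)\big\|_{(p)}\le Cp^{3/2}n^{-3/4}\qquad\text{for all }y\in\mathbb R^2.\tag{6.6}$$

**Step 4: line integrals of the error.** Let $\gamma$ be a line with normal $u_{\theta_0}$, and let $\varphi$ be a compactly supported Lipschitz function on $\gamma$. Then $\int_\gamma\varphi Z=\mathcal DX$, where

$$X(\theta)=\int_\gamma\varphi(z)f_\theta(u_\theta\cdot z).$$

The spectrum of $f_\theta$ lies in $I_0$, away from zero, so $f_\theta$ has an antiderivative bounded by $C$. Along $\gamma$, the argument $u_\theta\cdot z$ changes at the rate $|\sin(\theta-\theta_0)|$. Integration by parts gives

$$|X(\theta)|\le C\min\Big(\|\varphi\|_{L^1(\gamma)},\ \frac{\operatorname{Var}_\gamma\varphi}{|\sin(\theta-\theta_0)|}\Big).$$

Thus $\int_\Theta|X|^2\le C\|\varphi\|_{L^1(\gamma)}\operatorname{Var}_\gamma\varphi$, and (6.1) yields

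$$\Big\|\int_\gamma\varphi Z\Big\|_{(p)}\le Cp\Big(\sqrt{\frac{\|\varphi\|_{L^1(\gamma)}\operatorname{Var}_\gamma\varphi}n}+\frac{\|\varphi\|_{L^1(\gamma)}}n\Big).$$

Take $\varphi=\beta\chi_W$, where $\beta$ is smooth and $\sup_\gamma|\beta|+\operatorname{Var}_\gamma\beta\le C$. By (6.3) and $W\le\sqrt n$, we have $\operatorname{Var}_\gamma\varphi\le C\sqrt n/W$ and $\|\varphi\|_{L^1(\gamma)}\le Cn$. Therefore

$$\Big\|\int_\gamma\beta\chi_WZ\Big\|_{(p)}^2\le\frac{Cp^2}{W\sqrt n}\int_\gamma|\beta|\chi_W.\tag{6.7}$$

**Step 5: the error of the correction.** Fix $y$ and $W$, and put $F(\theta)=H_\theta(\chi_WZ)(y)$. This function is independent of the second array. By (4.1), it is an integral, with weight $k$, of line integrals of $\chi_WZ$. So (6.3) and (6.7) give

$$\sup_\theta\|F(\theta)\|_{(p)}\le Cp\,n^{1/4}.\tag{6.8}$$

Let $J=\lceil\log_2n\rceil$. Take a standard smooth dyadic partition of unity $\beta_0,\dots,\beta_J$, radial about $y$. Here $\beta_j$ is supported in $|z-y|\le2^{j+1}$ for $j<J$, and in $|z-y|\ge2^{j-1}$ for $j>0$. Put $F_j(\theta)=H_\theta(\beta_j\chi_WZ)(y)$.

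By Minkowski's inequality, the Cauchy–Schwarz inequality and (6.7),

$$\|F_j(\theta)\|_{(p)}^2\le\frac{Cp^2}{W\sqrt n}\int\frac{\beta_j(z)\chi_W(z)}{(1+|u_\theta\cdot(y-z)|)^3}\,dz.\tag{6.9}$$

For $j<J$, differentiation in $\theta$ introduces $m_1'$, $k'$ and the factor $u_\theta^\perp\cdot(y-z)$. The function $2^{-j}\beta_j(z)\,u_\theta^\perp\cdot(y-z)$ is admissible in (6.7) and is bounded in modulus by $C\beta_j$. Hence (6.9) also holds with $2^{-j}F_j'$ in place of $F_j$.

We integrate (6.9) in $\theta$, using $\int_\Theta(1+|u_\theta\cdot x|)^{-3}d\theta\le C/(1+|x|)$ and the area bound in (6.3). The factor $W$ cancels, and we find

$$\int_\Theta\|F_J\|_{(p)}^2\le Cp^2\,2^{-J}\sqrt n,\qquad\int_\Theta\|F_j'\|_{(p)}^2\le Cp^2\,2^{j}\sqrt n\quad(j<J).$$

Apply the first inequality of (6.2) to $F_J$ and the second to the other pieces. This gives

$$\|\sigma(F)\|_{(p)}\le Cp\Big(n^{-3/4}+\sum_{j<J}2^{j/2}n^{-5/4}\Big)\le Cp\,n^{-3/4}.$$

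Together with (6.1) and (6.8), this shows that $\|\mathcal D'F\|_{(p)}\le Cp^2n^{-3/4}$.

Let $\mathcal E=q_1-q_2-Q$. Summing over $W$ in (4.2) and adding (6.6), we obtain

$$\sup_{y\in\mathbb R^2}\|\mathcal E(y)\|_{(p)}\le Cp^3n^{-3/4}.$$

The function $\mathcal E$ is bounded and has spectrum in $|\xi|\le\omega_+$. So $\mathcal E$ and its derivatives are convolutions of $\mathcal E$ with fixed Schwartz functions. Hölder's inequality gives

$$\|\mathcal E\|_{C^2(B_R)}^p\le C^p\int\big(1+(|z|-R)_+\big)^{-3}|\mathcal E(z)|^p\,dz .$$

The weight has integral at most $CR^2$, and $R^{2/p}\le C$. Therefore

$$\mathbb E\|\mathcal E\|_{C^2(B_R)}\le Cp^3n^{-3/4}.\tag{6.10}$$

**Step 6: finitely many frequencies.** We can write $q_1-q_2=n^{-1}\sum_rg_r(u_{\theta_r}\cdot y)$, summed over the $2n$ receivers, where each $g_r$ has spectrum in $I_1$. Put $\Gamma=n^{-1}\sum_r\|g_r\|_{L^2}^2$. The Fourier slice theorem and (6.5) give

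$$\mathbb E\Gamma\le C+C\,\mathbb E\|\chi Z\|_{L^2}^2\le C+\frac Cn\int\chi^2V\le Cp.\tag{6.11}$$

Fix a Schwartz function of integral one whose spectrum lies in $[-c,c]$, where $I_1+[-c,c]\subset I$. Let $\zeta_R$ be its convolution with the indicator of $[-2R,2R]$. By Poisson summation,

$$\tilde g_r(t):=\sum_{m\in\mathbb Z}(\zeta_Rg_r)(t+mP)=\sum_{l=1}^Sc_{rl}e^{i\omega_lt}$$

for some coefficients $c_{rl}$. Since $P\ge8R$ and $\|g_r\|_{C^2}\le C\|g_r\|_{L^2}$, we have

$$\|\tilde g_r-g_r\|_{C^2[-R,R]}\le CR^{-1}\|g_r\|_{L^2}.$$

Since $\sum_m|\zeta_R(t+mP)|^2\le C$, the Cauchy–Schwarz inequality gives

$$P\sum_l|c_{rl}|^2=\int_0^P|\tilde g_r|^2\le C\|g_r\|_{L^2}^2 .$$

Set $v_{rl}=\sqrt N\,c_{rl}/n$ on these receivers and $v_{rl}=0$ on the others. Using $S\le CP$, we find

$$\|q_v-(q_1-q_2)\|_{C^2(B_R)}\le CR^{-1}\sqrt\Gamma,\qquad\|v\|_2^2\le C(N_r/n)\,\Gamma .$$

The proposition follows from (6.10), (6.11), $n\le R$ and Markov's inequality. ∎

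### 6.2. Proof of Theorem 5.1

*Proof.* Let $0<\delta\le1/4$ be a small constant, fixed in Step 4. Constants $C$ in estimates of $C^2$ norms do not depend on $\delta$ or $D$.

**Step 1: a good sub-aperture for each source.** Fix disjoint nondegenerate closed intervals $\Theta_1,\Theta_2\subset\Theta_0$. An *$i$-strip* is a strip of width one whose normal direction lies in $\Theta_i$.

As long as some 1-strip contains more than $\sqrt M$ unlabeled sources, select it and give those sources the label 2. At most $\sqrt M$ strips are selected. Give the remaining sources the label 1.

A 2-strip meets each selected strip in a set of bounded diameter, which contains at most $C$ sources. Hence, for $i=1,2$,

$$\text{every $i$-strip contains at most $C\sqrt M$ sources with label $i$.}\tag{6.12}$$

Let $i(j)$ be the label of $z_j$.

**Step 2: ideal interpolants.** For $i=1,2$, let $G_i(y)=\int e^{i\xi\cdot y}\pi_i(\xi)\,d\xi$, where $\pi_i$ is a smooth probability density supported in $\{\omega u_\theta:\theta\in\Theta_i,\ \omega\in I_0\}$. This is the characteristic function of a density with nondegenerate covariance. Therefore

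$$G_i(0)=1,\qquad|G_i(y)|\le1-2c_0\min(1,|y|^2)\tag{6.13}$$

for some $c_0>0$.

Call the value and gradient of a function at a point its *jet*. The span of $G_i,\partial_1G_i,\partial_2G_i$ contains exactly one function with any prescribed jet at the origin. Indeed, the Gram matrix of $1,\xi_1,\xi_2$ in $L^2(\pi_i)$ is invertible.

Let $\mathcal Jq\in\mathbb C^{3M}$ list the jets of $q$ at the sources. For $w=(w_j)\in\mathbb C^{3M}$, define

$$Q_w(y)=\sum_jG_{j,w}(y-z_j),$$

where $G_{j,w}$ is the function in the span for $i(j)$ that has jet $w_j$. Then $Q_w$ is a target.

Suppose $z_j$ is a source nearest to $y$. By separation and rapid decay, the other terms of $Q_w$ contribute at most $CD^{-1}\|w\|_\infty$ at $y$, and so do their first two derivatives. We choose $D=C/\delta$, so that

$$\|Q_w\|_{C^2}\le C\|w\|_\infty,\qquad\|\mathcal JQ_w-w\|_\infty\le\delta\|w\|_\infty.\tag{6.14}$$

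The profile of the $j$-th term vanishes unless $\theta\in\Theta_{i(j)}$. It is bounded by $C\|w\|_\infty(1+|t-u_\theta\cdot z_j|)^{-2}$. By (6.12), the profile of $Q_w$ is therefore bounded by $C\sqrt M\|w\|_\infty$. Also $\|Q_w\|_{L^2}^2\le\|Q_w\|_{L^\infty}\|Q_w\|_{L^1}\le CM\|w\|_\infty^2$. Hence

$$[Q_w]\le C\sqrt M\,\|w\|_\infty.\tag{6.15}$$

Let $w^*$ be the vector for which $G_{j,w^*}=(\alpha_j/|\alpha_j|)\,G_{i(j)}$ for all $j$. Let $\mathcal W$ consist of $w^*$ and the $3M$ coordinate vectors. All these vectors satisfy $\|w\|_\infty\le C$.

**Step 3: exact interpolation by the array.** We claim that, with probability at least $1-\varepsilon$, every $w\in\mathcal W$ has a vector $v(w)$ with

$$\mathcal Jq_{v(w)}=w,\qquad\|q_{v(w)}-Q_w\|_{C^2(B_R)}\le C\delta,\qquad\|v(w)\|_2\le C\ell\sqrt M.\tag{6.16}$$

By (5.1), $\log M\le C\ell$. Take $T=\lceil C\ell\rceil$ and $n=\lfloor N_r/(C'\ell)\rfloor$, with $C$ large and $C'$ much larger. Divide $\Theta$ into $n$ equal subintervals. By Chernoff's bound, each of them contains at least $2T$ receivers, except with probability $\varepsilon/2$.

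Condition on the subinterval of every receiver. On the event just described, the first $2T$ receivers in each subinterval form $T$ independent pairs of stratified arrays. If $C_0$ is large, then (5.1) and (6.15) make the error in Proposition 5.3 at most $\delta\|w\|_\infty$ for any fixed target $Q_w$.

Fix $w\in\mathcal W$ and start with the residual $w'=w$. For each pair in turn, apply Proposition 5.3 to $Q_{w'}$. This target depends only on earlier pairs. If both conclusions of the proposition hold, we accept the resulting vector $v'$ and replace $w'$ by $w'-\mathcal Jq_{v'}$.

Each trial is accepted with conditional probability at least $1/2$. By (6.14), each acceptance multiplies $\|w'\|_\infty$ by at most $2\delta\le1/2$. Chernoff's bound and a union bound over $\mathcal W$ show that, except with probability $\varepsilon/2$, every final residual has sup norm at most $\delta/(3M)$.

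Let $\tilde v(w)$ be the sum of the accepted vectors. Summing geometric series gives

$$\|q_{\tilde v(w)}-Q_w\|_{C^2(B_R)}\le C\delta,\qquad\|\tilde v(w)\|_2\le C\ell\sqrt M .$$

Let $\mathcal B$ be the linear map that agrees with $\tilde v$ on the coordinate vectors. The map $x\mapsto\mathcal Jq_{\mathcal Bx}$ is within $\delta$ of the identity in the $l_\infty$ operator norm. So the final residual of $w$ equals $\mathcal Jq_{\mathcal Bx}$ for some $x$ with $\|x\|_1\le3M\|x\|_\infty\le2\delta$. The vector $v(w)=\tilde v(w)+\mathcal Bx$ satisfies (6.16).

**Step 4: the error bound.** Put $v=v(w^*)$. The points of $B_R$ for which $z_j$ is a nearest source form a convex set. On this set, the function

$$q_v-(\alpha_j/|\alpha_j|)\,G_{i(j)}(\cdot-z_j)$$

has $C^2$ norm at most $C\delta$, and its jet at $z_j$ is zero. It is therefore bounded by $C\delta\,d(y)^2$. We fix $\delta$ so that $C\delta\le c_0$. Then (6.13) gives

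$$q_v(z_j)=\alpha_j/|\alpha_j|,\qquad|q_v(y)|\le1-c_0\,d(y)^2\quad\text{on }B_R .$$

For any $\rho$, put $\Xi=\sum_kd(y_k)^2|\rho_k|$ and $\Delta=\|\mathcal A(\rho-\bar\rho)\|_2$. Since $\langle v,\mathcal A\rho\rangle=\sum_k\rho_k\overline{q_v(y_k)}$, we obtain

$$\|\rho\|_1-\|\bar\rho\|_1\ge c_0\Xi-\|v\|_2\Delta.\tag{6.17}$$

Now let $\rho$ solve (3.1). Comparison with $\bar\rho$ gives $\Delta+\lambda(\|\rho\|_1-\|\bar\rho\|_1)\le2\|e\|_2$. For $C_1$ large, $\lambda\|v(w)\|_2\le1/2$ for every $w\in\mathcal W$. Hence

$$\Delta\le4\|e\|_2,\qquad\Xi\le\frac{2\|e\|_2}{c_0\lambda}.$$

Let $w$ be the coordinate vector that prescribes the value one at $z_j$. By (6.14), (6.16) and Taylor's theorem, $q_{v(w)}$ differs from the indicator of $\{|y-z_j|<1\}$ by at most $Cd(y)^2$ on $B_R$. Therefore

$$\Big|\alpha_j-\sum_{|y_k-z_j|<1}\rho_k\Big|\le\|v(w)\|_2\Delta+C\Xi.\tag{6.18}$$

This proves (5.2). If $e=0$, then (5.2) forces $\rho=\bar\rho$. A solution of Basis Pursuit has $\Delta=0$ and $\|\rho\|_1\le\|\bar\rho\|_1$, so it equals $\bar\rho$ by (6.17) and (6.18). ∎

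### 6.3. Proof of Theorem 5.2

The scene is a square lattice seen in perspective. Each family of parallel lattice lines becomes a pencil through a vanishing point. We reproduce the data by sources of small total amplitude placed around these points.

*Proof.* In this proof, constants may also depend on $D$ and $\eta$. A quantity is *negligible* if it is $O(M^{-m})$ for every $m$. For measures, $\|\cdot\|_1$ is the total variation norm. Put

$$\phi=M^{-1/3},\qquad F=\sqrt M/\phi=M^{5/6},\qquad\Lambda=M^{\eta/2}.$$

**Step 1: the scene.** Fix a unit vector $\tau$ with irrational slope. Let $D'=2D+4$ and

$$\Pi(x)=\frac{x}{1+\tau\cdot x/F}.$$

On $|x|\le\sqrt M$, the derivative of $\Pi$ is within $C\phi$ of the identity. The sources are the points $\Pi(x)$, with $x\in D'\mathbb Z^2$ and $|x|\le\sqrt M$, each rounded to a nearest grid point. For $h\le1$ they are $D$-separated. Their number is $M_0=(1+o(1))\pi M/D'^2\le M$. Let $\mu$ be the sum of the unit masses at the sources.

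Fix a smooth function $0\le\alpha\le1$, supported in the unit disc and equal to one on $|x|\le0.95$. We first reproduce the data of the tapered, unrounded measure

$$\sigma=\sum_{x\in D'\mathbb Z^2}\alpha(x/\sqrt M)\,\delta_{\Pi(x)}.$$

**Step 2: only narrow arcs of receivers see $\sigma$.** By Poisson summation, $\hat\sigma=\sum_k\hat\sigma_k$, where $k$ runs over $(2\pi/D')\mathbb Z^2$ and

$$\hat\sigma_k(\xi)=D'^{-2}\int\alpha(x/\sqrt M)\,e^{ik\cdot x-i\xi\cdot\Pi(x)}\,dx .$$

Suppose $|\xi|\le\omega_+$ and $|\xi-k|\ge C\phi$. In the variable $x/\sqrt M$, the gradient of the phase has size comparable to $\sqrt M|\xi-k|$, and its higher derivatives are $O(\sqrt M\phi)$. Repeated integration by parts gives

$$|\hat\sigma_k(\xi)|\le C_mM\big(\sqrt M\,|\xi-k|\big)^{-m}.\tag{6.19}$$

Since $\sqrt M\phi=M^{1/6}$, the sum of all such terms is negligible.

Call a pair $(k,r)$ *active* if $0<|k|\le\omega_++1$ and $\big|u_{\theta_r}-k/|k|\big|\le C'\phi$, with $C'$ large. Only boundedly many vectors $k$ occur in active pairs. By (6.19), uniformly in $\omega\in I$,

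$$\hat\sigma(\omega u_{\theta_r})=\sum_{k:\,(k,r)\text{ active}}\hat\sigma_k(\omega u_{\theta_r})+\text{negligible}.\tag{6.20}$$

**Step 3: focusing.** The function $\sigma_k$ equals $\beta(y)e^{i\Phi(y)}$. Here $\beta$ is supported in $|y|\le2\sqrt M$, its derivatives of order $j$ are $O(M^{-j/2})$, and

$$\Phi(y)=k\cdot\Pi^{-1}(y)=\frac{k\cdot y}{1-\tau\cdot y/F}.$$

For $k\ne0$, the vectors $k$ and $\tau$ are not parallel. Let $x_k$ be the point with $k\cdot x_k=0$ and $\tau\cdot x_k=F$. Then

$$\Phi(y)=-F\,\frac{k\cdot(y-x_k)}{\tau\cdot(y-x_k)},$$

so $\Phi$ is constant along lines through $x_k$. For the vectors $k$ in active pairs, $|x_k|\le CF$.

Fix an active pair and use the coordinates $y=x_k+tu_{\theta_r}+su_{\theta_r}^\perp$. Define $g(t)=\int\sigma_k\,ds$, so that

$$\hat\sigma_k(\omega u_{\theta_r})=e^{-i\omega u_{\theta_r}\cdot x_k}\,\hat g(\omega).\tag{6.21}$$

Direct differentiation gives

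$$\partial_s\Phi=\pm\frac{Ft\det(k,\tau)}{(F-\tau\cdot y)^2}.$$

On the support of $\beta$ we thus have $|\partial_s\Phi|\ge c|t|/F$ and $|\partial_s^j\Phi|\le C_j|t|/F^j$. Integration by parts in $s/\sqrt M$ yields

$$|g(t)|\le C_m\sqrt M\,(1+\phi|t|)^{-m}.$$

Let $g_0$ be the restriction of $g$ to $|t|\le\Lambda/\phi$. Then $\|g-g_0\|_{L^1}$ is negligible, and $\|g_0\|_{L^2}^2\le CM/\phi$.

**Step 4: the competing measure.** Except with probability $CM^{-2/3}$, all receiver directions are at least $M^{-2}$ apart. We assume this from now on.

Let $T_r$ be the smallest number of the form $2^jM^{2/3}$, $j\ge0$, such that $T_r|\theta_r-\theta_{r'}|\ge1$ for all $r'\ne r$. Then $T_r\le2M^2$. Fix a smooth function $\psi$, supported in $[-1,1]$, with integral one. For each active pair define, in the coordinates of Step 3,

$$\nu_{k,r}(y)=g_0(t)\,\frac1{\Lambda T_r}\,\psi\Big(\frac s{\Lambda T_r}\Big).$$

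Its Fourier transform is

$$\hat\nu_{k,r}(\xi)=e^{-i\xi\cdot x_k}\,\hat g_0(\xi\cdot u_{\theta_r})\,\hat\psi\big(\Lambda T_r\,\xi\cdot u_{\theta_r}^\perp\big).\tag{6.22}$$

At $\xi=\omega u_{\theta_r}$, this agrees with (6.21) up to a negligible error. At $\xi=\omega u_{\theta_{r'}}$, with $r'\ne r$ and $\omega\in I$, the argument of $\hat\psi$ has modulus at least $c\Lambda$, so the value is negligible. Let $\nu$ be the sum of all $\nu_{k,r}$. By (6.20),

$$\sup_{r,\ \omega\in I}\big|\hat\nu(\omega u_{\theta_r})-\hat\sigma(\omega u_{\theta_r})\big|\quad\text{is negligible.}\tag{6.23}$$

**Step 5: the competing measure is small.** For fixed $k$ and $T$, let $\nu^{k,T}$ be the sum of $\nu_{k,r}$ over the active pairs with $T_r=T$. Let $n_{k,T}$ be the number of terms.

These terms are orthogonal up to negligible errors. To see this, note that (6.19) and (6.21) make $\hat g_0(\omega)$ negligible for $|\omega|\le c$. By (6.22), $\hat\nu_{k,r}$ then has negligible $L^2$ norm outside the set

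$$\big\{\xi:\ |\xi\cdot u_{\theta_r}|\ge c,\ \ |\xi\cdot u_{\theta_r}^\perp|\le\Lambda^{-1/2}T^{-1}\big\}.$$

For large $M$ these sets are disjoint, because the directions are at least $1/T$ apart and $|\Theta|<\pi$. Therefore

$$\|\nu^{k,T}\|_{L^2}^2\le C\,n_{k,T}\,\frac M{\phi\Lambda T}.$$

The support of each term is a rectangle centered at $x_k$, whose long side is within angle $C\phi$ of $k^\perp$. Since $T\phi\ge1/\phi$, all these supports lie in one rectangle with sides $C\Lambda T$ and $C\Lambda T\phi$. The Cauchy–Schwarz inequality gives

$$\|\nu^{k,T}\|_1^2\le C\Lambda TM\,n_{k,T}.\tag{6.24}$$

A given pair $(k,r)$ is active with probability at most $C\phi$. If $T_r=T>M^{2/3}$, then another receiver lies within $2/T$ of $\theta_r$. Given $\theta_r$, this has probability at most $CN_r/T$. For every $T$ it follows that

$$\mathbb E\,n_{k,T}\le CN_r\,\phi\,M^{2/3}/T\le CM^{1-\eta}/T.\tag{6.25}$$

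There are $O(\log M)$ pairs $(k,T)$. By (6.24) and (6.25), the expectation of $\|\nu\|_1$ over the event assumed in Step 4 is at most $CM^{1-\eta/4}\log M$. Markov's inequality now shows that $\|\nu\|_1\le M^{1-\eta/40}$ with probability at least $1-M^{-\eta/5}$.

For equally spaced directions, every $T_r$ equals $M^{2/3}$ and $n_{k,T}\le C(N_r\phi+1)\le CM^{1/3-\eta}$. The same bound on $\|\nu\|_1$ then follows directly from (6.24).

**Step 6: return to the grid.** Fix a Schwartz function $\zeta$ whose Fourier transform equals one on $|\xi|\le\omega_+$ and vanishes for $|\xi|\ge2\omega_+$. For a finite measure $\vartheta$, put

$$\mathcal P\vartheta=h^2\sum_{y\in h\mathbb Z^2}(\zeta*\vartheta)(y)\,\delta_y .$$

For $h\le\min(1,1/\omega_+)$, Poisson summation shows that $\mathcal P\vartheta$ and $\vartheta$ have the same Fourier transform on $|\xi|\le\omega_+$. Moreover,

$$\|\mathcal P\vartheta\|_1\le C_*\|\vartheta\|_1,\qquad\|\mathcal P(\delta_z-\delta_{z'})\|_1\le C_*|z-z'|,$$

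where $C_*$ depends only on $\omega_+$. We take $h_0=\min(1,1/\omega_+,1/(4C_*))$.

Let $\tilde\sigma$ be $\sigma$ with its atoms rounded as in Step 1, and set

$$\mu'=(\mu-\tilde\sigma)+\mathcal P(\tilde\sigma-\sigma+\nu).$$

The measure $\mu-\tilde\sigma$ is carried by the sources with $|x|>0.95\sqrt M$, so its norm is at most $0.1M_0$. Hence, for large $M$,

$$\|\mu'\|_1\le0.1M_0+C_*hM_0+C_*\|\nu\|_1\le0.4M_0 .$$

The measures $\tilde\sigma$, $\sigma$ and $\nu$ are supported in $|y|\le M^{5/2}$. Since $R\ge M^3$, the part of $\mu'$ outside $B_R$ is negligible. Let $\rho'$ be the vector of the remaining masses. By (6.23), $\|\mathcal A(\rho'-\bar\rho)\|_2$ is negligible, for every choice of frequencies in $I$.

Finally, let $\rho$ solve (3.1) with $\lambda\ge M^{-A}$. Comparison with $\rho'$ gives

$$\|\rho\|_1\le\|\rho'\|_1+M^A\|\mathcal A(\rho'-\bar\rho)\|_2\le\tfrac12M_0=\tfrac12\|\bar\rho\|_1 .$$

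This is (5.3). ∎

## 7. Conclusions

In the planar far field, a random broadband array of $N_r$ receivers lets SQRT-LASSO image any fixed separated scene of about $N_r^{3/2}$ sources, and no larger exponent is possible. The guarantee needs neither disjoint vicinities nor random phases. Without noise, it does not depend on the mesh or on the dynamic range.

Three questions remain open. Our lower bound concerns $l_1$-minimization with random or equally spaced directions, so deliberately clustered arrays may behave differently. Our upper bound holds for each fixed scene, and we do not know whether one array of this size serves all scenes at once. Finally, we have not treated the near field or three-dimensional windows.
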